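# Gradients Beat Values: Universally Optimal Algorithms for Adversarial Submodular Optimization over General Convex Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies online maximization of monotone rewards over an arbitrary convex set when every query must be feasible. For DR-submodular rewards, the best approximation coefficient in this model is $1/2$, with gradient and value oracles alike. We determine the coefficient for every reward class that is closed under sums and coverage substitutions. A single algorithm, gradient ascent along $(\mathbf 1-\mathbf x)\odot\nabla F(\mathbf x)$, attains it for all such classes with $O(\sqrt T)$ regret from semi-bandit feedback. No dimension-free algorithm does better, and neither does any algorithm that makes subexponentially many queries and tolerates arbitrarily small perturbations of the reward. We prove a parallel characterization for value oracles.

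For a class that contains coverage, facility location, influence, matroid rank and log-determinant objectives, the optimal coefficient is exactly $1-1/e$ with gradients and exactly $1/2$ with values. Improving either takes exponentially many exact queries. For diminishing returns of order $p$, the gradient coefficient is $1-(1-1/p)^{p-1}$.

## 1 Introduction

Pedramfar et al. (2024) classify adversarial DR-submodular problems by objective, feasible set and feedback, and require all queries to be feasible. Two features of their classification motivate this work. For monotone rewards, the coefficient falls from $1-1/e$ to $1/2$ once the origin is infeasible. Also, replacing gradients by values slows the regret rate but never changes the coefficient.

They left open whether $1/2$ can be improved. Pedramfar & Aggarwal (2026) have since shown that it cannot for the full DR-submodular class. In their results, too, gradients and values give the same coefficient.

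This leaves three questions. Does the barrier apply to the objectives used in applications? Does each class of objectives need its own algorithm? Is value feedback always as good as gradient feedback, up to the rate? We answer all three in the negative.

A two-dimensional example shows the mechanism. Let
$$F(z_1,z_2)=1-(1-z_1)(1-z_2/2),\qquad \mathcal K=\{\mathbf z\in[0,1]^2: z_1+z_2=1\}.\tag{1}$$
The point $(0,1)$ has half the value of the optimum $(1,0)$. Its gradient $(1/2,1/2)$ is normal to $\mathcal K$, so gradient ascent stops there. However, the *measured gradient*
$$\mathbf g_F(\mathbf x):=(\mathbf 1-\mathbf x)\odot\nabla F(\mathbf x)$$
equals $(1/2,0)$ and leads toward the optimum. It makes use of the normal component of the gradient, which values on $\mathcal K$ do not reveal.

Our contributions are the following.

1. **One algorithm is optimal for every closed class.** For each such class $\mathcal F$, measured gradient ascent attains a coefficient $\alpha_1(\mathcal F)$ with $O(\sqrt T)$ regret, without knowing $\mathcal F$. Every instance on which it stalls can be converted into a lower bound against all dimension-free or robust algorithms (Theorems 1 and 2). With value feedback, ordinary gradient ascent plays the same role, with a coefficient $\alpha_0(\mathcal F)$ (Theorem 3).

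2. **The barrier disappears for the standard objectives.** For the class $\mathcal P$ of Poisson-concave functions, which contains the examples in the abstract, we obtain $1-1/e$ over every convex set from one noisy gradient at the played point. For the classes $\mathcal A_p$ with diminishing returns of order $p=2,3,4,\dots$, the coefficients are $1/2,\ 5/9,\ 37/64,\dots$ (Theorem 4).

3. **Gradients and values have different optimal coefficients.** For $\mathcal P$, one noisy gradient per round gives $1-1/e$, while beating $1/2$ requires exponentially many exact values (Theorem 5). To our knowledge, this is the first such separation in DR-submodular optimization.

**Table 1: Monotone rewards over general convex sets, with feedback at the played point.**

| Class | Feedback | Reference | Coefficient | $\log_T(\text{regret})$ | Lower bound |
|---|---|---|---|---|---|
| $\mathcal A_2$ | $\nabla F$ | Chen et al. (2018); Pedramfar & Aggarwal (2026) | $1/2$ | $1/2$ | E |
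| $\mathcal A_2$ | $F$ | Pedramfar & Aggarwal (2024; 2026) | $1/2$ | $3/4$ | E |
| $\mathcal P$ | $\nabla F$ | This paper | $1-1/e$ | $1/2$ | E |
| $\mathcal P$ | $F$ | This paper (lower bound) | $1/2$ | $3/4$ | E |
| $\mathcal A_p$ | $\nabla F$ | This paper | $1-(1-1/p)^{p-1}$ | $1/2$ | D, R |
| any closed $\mathcal F$ | $\nabla F$ | This paper | $\alpha_1(\mathcal F)$ | $1/2$ | D, R |
| any closed $\mathcal F$ | $F$ | This paper | $\alpha_0(\mathcal F)$ | $3/4$ | R, E† |

*The lower bounds concern the coefficient and allow queries anywhere in $\mathcal K$. E: improving it takes exponentially many exact queries. R: the same holds for rewards arbitrarily close to the class. D: no dimension-free algorithm improves it. †: if $\mathcal F$ contains the univariate concave functions.*

The main technical steps are a lifting of any stalled instance to a hard instance within the same class, and a sharp inequality for $\mathcal A_p$. Appendix A describes the earlier ideas we use.

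## 2 Background and Notation

Inequalities, $\odot$, $\wedge$, $\exp$, $\log$ and $(\cdot)^+$ act on vectors coordinatewise. *Smooth* means infinitely differentiable up to the boundary. A *class* is a family of smooth, non-negative, monotone functions on cubes $[0,1]^d$, with $d\ge1$ arbitrary. An affine function is *positive* if its coefficients and its constant term are non-negative.

**Definition 1.** A class $\mathcal F$ is *closed* if:

- it contains the positive affine functions;
- it is closed under non-negative linear combinations;
- it contains $F\circ\Phi$ whenever $F\in\mathcal F$ and $\Phi:[0,1]^n\to[0,1]^d$ is a *coverage substitution*, that is,
$$\Phi_i(\mathbf z)=1-(1-\ell_i(\mathbf z))\,e^{-\ell_i'(\mathbf z)}$$
with $\ell_i,\ell_i'$ positive affine and $\ell_i(\mathbf 1)\le1$.

One may read $\Phi_i$ as the probability that item $i$ is activated by a coin flip or by a Poisson arrival. Every class generates a smallest closed class. We will compute coefficients for two kinds of examples, which are closed by Lemma 1.

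**Diminishing returns of order $p\ge2$.** The class $\mathcal A_p$ consists of the smooth non-negative functions with
$$(-1)^{j-1}\partial_{i_1}\cdots\partial_{i_j}F\ge0\qquad\text{for } 1\le j\le p,$$
where indices may repeat. Thus $\mathcal A_2$ is the class of smooth non-negative monotone DR-submodular functions.

**Poisson-concave functions.** The class $\mathcal P$ consists of those $F\in\mathcal A_2$ for which $\mathbf u\mapsto F(\mathbf 1-e^{-\mathbf u})$ is concave on $\mathbb R_+^d$. By Lemma 2, it contains the multilinear extensions of the objectives listed in the abstract.

**Definition 2.** The infima below range over $F\in\mathcal F$ and points $\mathbf x,\mathbf y$ of its domain with $F(\mathbf y)>0$:
$$\alpha_1(\mathcal F):=\inf\Big\{\tfrac{F(\mathbf x)}{F(\mathbf y)}:\langle \mathbf g_F(\mathbf x),\mathbf y-\mathbf x\rangle\le0\Big\},\qquad
\alpha_0(\mathcal F):=\inf\Big\{\tfrac{F(\mathbf x)}{F(\mathbf y)}:\langle \nabla F(\mathbf x),\mathbf y-\mathbf x\rangle\le0\Big\}.$$

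### 2.1 Problem Setup

We use the model of Pedramfar et al. (2024). The set $\mathcal K\subseteq[0,1]^d$ is compact and convex, with diameter $D$ and dimension $d'\ge1$. An oblivious adversary fixes smooth rewards $F_1,\dots,F_T$ on the cube. The learner plays $\mathbf y_1,\dots,\mathbf y_T\in\mathcal K$ and incurs the $\alpha$-regret
$$\mathcal R_\alpha=\alpha\max_{\mathbf y\in\mathcal K}\sum_{t=1}^TF_t(\mathbf y)-\sum_{t=1}^TF_t(\mathbf y_t).$$

**Assumption 1.** Each reward is bounded by $M_0$, is $M_1$-Lipschitz, and has an $M_2$-Lipschitz gradient. A query at $\mathbf x\in\mathcal K$ returns a conditionally unbiased estimate of the value $F_t(\mathbf x)$, bounded by $B_0$, or of the gradient $\nabla F_t(\mathbf x)\in\mathbb R^d$, bounded in norm by $B_1$. The law of the noise may depend on $\mathbf x$.

Under *semi-bandit* feedback the learner receives one gradient estimate at $\mathbf y_t$. Under *bandit* feedback it receives one value estimate there.

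A smooth reward $H$ is *$\eta$-close* to $\mathcal F$ if some $F\in\mathcal F$ satisfies $|H-F|\le\eta$ and $D\|\nabla H-\nabla F\|\le\eta$ on the cube.

## 3 Proposed Algorithms

None of the algorithms takes the class as an input. We write $\Pi$ for Euclidean projection.

### 3.1 Semi-Bandit Feedback

Pedramfar et al. (2024) multiply the gradient by $\mathbf 1-\mathbf x$ only for non-monotone rewards on downward-closed sets, where their step is damped by the same factor. We apply the multiplier to monotone rewards on general sets, and pass the result to an ordinary linear learner on $\mathcal K$.

> **Algorithm 1: Measured Gradient Ascent.** Pick $\mathbf x_1\in\mathcal K$. For $t=1,\dots,T$:
> 1. Play $\mathbf x_t$ and observe $\tilde\nabla F_t(\mathbf x_t)$.
> 2. Set $\mathbf g_t=(\mathbf 1-\mathbf x_t)\odot\tilde\nabla F_t(\mathbf x_t)$.
> 3. Set $\mathbf x_{t+1}=\Pi_{\mathcal K}\big(\mathbf x_t+\frac{D}{B_1\sqrt T}\mathbf g_t\big)$.

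The next variant replaces the projections by $T$ linear optimizations in total. We assume that the block length $L$ divides $T$, padding with zero rewards otherwise.

> **Algorithm 2: Projection-Free Measured Ascent.** Set $\mathbf S_0=\mathbf 0$ and $\sigma=B_1\sqrt{LT}/(d')^{1/4}$. For $q=1,\dots,T/L$:
> 1. Draw independent standard Gaussian vectors $\boldsymbol\xi_1,\dots,\boldsymbol\xi_L$.
> 2. Set $\mathbf x_q=\frac1L\sum_{l}\arg\max_{\mathbf v\in\mathcal K}\langle\mathbf S_{q-1}+\sigma\boldsymbol\xi_l,\mathbf v\rangle$.
> 3. Play $\mathbf x_q$ for $L$ rounds. Obtain $\mathbf S_q$ by adding the $L$ vectors $\mathbf g_t=(\mathbf 1-\mathbf x_q)\odot\tilde\nabla F_t(\mathbf x_q)$ to $\mathbf S_{q-1}$.

### 3.2 Bandit Feedback

Here we use the method of Flaxman et al. (2005) inside $\operatorname{aff}(\mathcal K)$. Let $\mathcal L_0$ be the linear space parallel to $\operatorname{aff}(\mathcal K)$. Choose a closed ball of $\operatorname{aff}(\mathcal K)$ that lies in $\mathcal K$, with center $\mathbf c$ and radius $r$. Put $\delta=rT^{-1/4}$ and $\hat{\mathcal K}=(1-\delta/r)\mathcal K+(\delta/r)\mathbf c$.

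> **Algorithm 3: Bandit Gradient Ascent.** Pick $\mathbf x_1\in\hat{\mathcal K}$. For $t=1,\dots,T$:
> 1. Draw a uniform unit vector $\mathbf u_t\in\mathcal L_0$ and play $\mathbf y_t=\mathbf x_t+\delta\mathbf u_t$.
> 2. Set $\mathbf g_t=\frac{d'}{\delta}\tilde F_t(\mathbf y_t)\mathbf u_t$.
> 3. Set $\mathbf x_{t+1}=\Pi_{\hat{\mathcal K}}\big(\mathbf x_t+\frac{D\delta}{d'B_0\sqrt T}\mathbf g_t\big)$.

## 4 $\alpha$-Regret Guarantees

**Theorem 1.** *Let the rewards belong to a closed class $\mathcal F$, and write $\alpha_i=\alpha_i(\mathcal F)$.*

*(a) Algorithm 1 has $\mathbb E[\mathcal R_{\alpha_1}]\le B_1D\sqrt T$.*

*(b) Algorithm 2 has $\mathbb E[\mathcal R_{\alpha_1}]\le\frac32(d')^{1/4}B_1D\sqrt{LT}+(M_1+M_2)D^2T/L$. This is $O(T^{2/3})$ for $L=\lceil T^{1/3}\rceil$.*

*(c) Algorithm 3 has $\mathbb E[\mathcal R_{\alpha_0}]\le\big(d'B_0D/r+(3r+D)M_1\big)T^{3/4}$.*

*If the rewards are only $\eta$-close to $\mathcal F$, each bound increases by at most $3\eta T$.*

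The proof is in Appendix C.

All our lower bounds use one family of polytopes. With $\Delta_m$ the probability simplex in $\mathbb R^m$, $m\ge2$, let
$$\mathcal K_{m,k}:=\{(\mathbf w,\mathbf 1-\mathbf w):\mathbf w\in(\Delta_m)^k\}\subseteq[0,1]^d,\qquad d=2mk.$$

**Definition 3.** A coefficient $\alpha$ *requires exponentially many queries* if there are $m$ and $\varepsilon,c,C>0$ with the following property. Take any $k$, any $T$, and any randomized algorithm that makes at most $ce^{cd}$ queries in $\mathcal K_{m,k}$, counting each action as a query. Then some reward $H$ of the stated kind, with $M_0+M_1D+M_2D^2\le C$, gives $\mathbb E[\mathcal R_\alpha]\ge\varepsilon T$ when $F_1=\dots=F_T=H$.

The coefficient *requires $\Omega(\sqrt d)$ queries* if the same holds with $c\sqrt d$ in place of $ce^{cd}$, for some oracles with $B_0+B_1D\le C$.

Since the reward does not change over time, these are offline lower bounds as well. Computation is unrestricted.

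**Theorem 2 (Gradient oracles).** *Let $\mathcal F$ be closed and $\alpha>\alpha_1(\mathcal F)$.*

*(a) For rewards in $\mathcal F$ with stochastic value and gradient oracles, $\alpha$ requires $\Omega(\sqrt d)$ queries.*

*(b) Let $\eta>0$. For rewards $\eta$-close to $\mathcal F$ with exact value and gradient oracles, $\alpha$ requires exponentially many queries, with $\varepsilon$ independent of $\eta$.*

Call an algorithm *dimension-free* if its query count and its $o(T)$ regret bound depend only on $T$, $M_0$, $M_1D$, $M_2D^2$, $B_0$ and $B_1D$. Algorithm 1 is dimension-free and tolerates small perturbations. Theorem 2 shows that its coefficient is the best possible under either requirement.

**Theorem 3 (Value oracles).** *Let $\mathcal F$ be closed, let $\alpha>\alpha_0(\mathcal F)$, and let the oracle return exact values.*

*(a) Let $\eta>0$. For rewards $\eta$-close to $\mathcal F$, $\alpha$ requires exponentially many queries, with $\varepsilon$ independent of $\eta$.*

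*(b) If $\mathcal F$ contains every smooth non-negative non-decreasing concave function on $[0,1]$, then the same holds for rewards in $\mathcal F$.*

Theorems 2 and 3 are proved in Appendices D and E. We next evaluate the coefficients.

**Theorem 4.** *For every $p\ge2$,*
$$\alpha_1(\mathcal A_p)=1-\Big(1-\frac1p\Big)^{p-1},\qquad\alpha_1(\mathcal P)=1-\frac1e,\qquad\alpha_0(\mathcal A_p)=\alpha_0(\mathcal P)=\frac12.$$

For $\mathcal P$, the matching lower bounds need neither noise nor perturbations.

**Theorem 5 (Separation).** *Consider rewards in $\mathcal P$.*

*(a) With noisy semi-bandit feedback, Algorithm 1 has expected $(1-1/e)$-regret at most $B_1D\sqrt T$ over every convex set. Any larger coefficient requires exponentially many exact value and gradient queries.*

*(b) With noisy bandit feedback, Algorithm 3 has expected $1/2$-regret $O(T^{3/4})$. Any larger coefficient requires exponentially many exact value queries, even for rewards in $\mathcal P\cap\mathcal A_3$.*

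Theorems 4 and 5 are proved in Appendices F and G.

**Remark 1.** The separation relies on equality constraints. If $\mathcal K$ is full-dimensional, exact values determine the gradient.

**Remark 2.** We prove optimality of coefficients, and make no such claim for the regret rates. Two questions remain open for unperturbed rewards and polynomially many exact queries. One is whether $\alpha_1(\mathcal A_p)$ can be exceeded for $p\ge3$. The other is whether values can beat $1/2$ over general convex sets for $\mathcal A_p$ with $p\ge4$, or for coverage functions.

## Appendix A: Details of Related Works

### A.1 Offline maximization

Hassani et al. (2017) showed that stationary points give $1/2$ and that this is tight. Pedramfar et al. (2023) conjectured that feasible queries cannot do better. The closest work to ours is Pedramfar & Aggarwal (2026), which proves the query form of that conjecture and also treats weak diminishing returns and curvature. Classes of bounded curvature are not closed, so our theorems do not subsume those results.

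The multiplier $\mathbf 1-\mathbf x$ comes from the measured continuous greedy algorithm of Feldman et al. (2011). Dughmi et al. (2011) discovered the concavity of $F(\mathbf 1-e^{-\mathbf u})$ for matroid rank sums. Their method outputs $\mathbf 1-e^{-\mathbf u}$ with $\mathbf u\in\mathcal K$, a point that is feasible for downward-closed sets but not in general. Alternating differences go back to Choquet (1954). For set functions, the third-order condition is the second-order supermodularity of Korula et al. (2018).

Our lower bounds follow the hidden-set method of Vondrák (2013) and Mualem & Feldman (2023). Replacing a function by its tangent plane near the point where queries concentrate is also a step in Pedramfar & Aggarwal (2026). Unbiased oracles that are rarely informative appear in Arjevani et al. (2023). Converting an algorithm's bad instances into general hardness is in the spirit of Raghavendra (2008).

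### A.2 Online maximization

For general convex sets, Chen et al. (2018) obtain $1/2$-regret $O(\sqrt T)$ with semi-bandit feedback, and Pedramfar et al. (2024) obtain $\tilde O(T^{3/4})$ without projections. When $\mathbf 0\in\mathcal K$, Pedramfar & Aggarwal (2024; 2026) obtain $(1-1/e)$-regret $O(T^{2/3})$ with semi-bandit feedback. Karimi et al. (2017) and Si Salem et al. (2024) reach $1-1/e$ for coverage-type objectives through concave relaxations built from an explicit representation of the objective. Quinn & Aggarwal (2026) observe that feasible values need not determine the derivatives of a multilinear extension, and they design other linearizations for this reason.

The passage from Lemma 3 to regret bounds is the upper-linearization argument of Pedramfar & Aggarwal (2024). The proof of that lemma resembles the tightness argument for smooth games in Roughgarden (2015). Algorithm 2 uses the sampling and blocking of Hazan & Minasyan (2020), analyzed with the potential of Abernethy et al. (2014).

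## Appendix B: Useful Lemmas

**Lemma 1.** *The classes $\mathcal A_p$ and $\mathcal P$ are closed.*

*Proof.* Only the substitution property needs an argument. Both $1-\ell_i$ and $e^{-\ell_i'}$ satisfy $(-1)^{|I|}\partial_I\ge0$ for every multi-index $I$, and hence so does their product. Therefore $(-1)^{|I|-1}\partial_I\Phi_i\ge0$ for $|I|\ge1$.

By the chain rule, $\partial_I(F\circ\Phi)$ is a sum of terms
$$(\partial_{i_1}\cdots\partial_{i_j}F)(\Phi)\prod_{l=1}^j\partial_{I_l}\Phi_{i_l},$$
where $I_1,\dots,I_j$ partition $I$. For $|I|\le p$, each term has sign $(-1)^{j-1}(-1)^{|I|-j}=(-1)^{|I|-1}$. This proves the claim for $\mathcal A_p$.

For $F\in\mathcal P$, the function $G(\mathbf u)=F(\mathbf 1-e^{-\mathbf u})$ is concave and monotone. We have $F(\Phi(\mathbf 1-e^{-\mathbf u}))=G(U(\mathbf u))$, where
$$U_i(\mathbf u)=\ell_i'(\mathbf 1-e^{-\mathbf u})-\log\Big(1-\ell_i(\mathbf 1)+\sum_j(\partial_j\ell_i)e^{-u_j}\Big).$$
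Each $U_i$ is concave because log-sum-exp is convex. So $G\circ U$ is concave. The case $\ell_i\equiv1$ follows by taking a limit. ∎

**Lemma 2.** *The class $\mathcal P$ contains:*

*(i) the concave members of $\mathcal A_2$;*

*(ii) the functions $1-\prod_i(1-\pi_ix_i)$ with $\pi_i\in[0,1]$;*

*(iii) the multilinear extensions of matroid rank functions (Dughmi et al., 2011);*

*(iv) the multilinear extensions of $S\mapsto\log\det(I+\sum_{i\in S}\mathbf v_i\mathbf v_i^\top)$.*

The multilinear extensions of weighted coverage, facility location and independent-cascade influence are non-negative combinations of functions in (ii).

*Proof.* All these functions lie in $\mathcal A_2$. Part (i) composes a monotone concave function with concave maps. In (ii), each factor $1-\pi_i+\pi_ie^{-u_i}$ is log-convex, so the product is convex.

For a set function $f$, let $S$ contain each $i$ independently with probability $1-e^{-u_i}$. Then $\partial_{u_i}\mathbb Ef(S)=\mathbb E[f(S+i)-f(S)]$. Applying this twice shows that the Hessian of $\mathbb Ef(S)$ is $-\mathbb E[W^S]$, where
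$$W^S_{ij}=f(S+i)+f(S+j)-f(S+i+j)-f(S).$$
Rows and columns indexed by $S$ vanish. It suffices to show that $W^S\succeq0$.

In (iii), $W^S_{ij}=1$ if $i$ and $j$ are equal or parallel non-loops after contracting $S$, and $W^S_{ij}=0$ otherwise. So the non-zero part of $W^S$ is a direct sum of all-ones blocks.

In (iv), for $i,j\notin S$ put
$$k_{ij}=\mathbf v_i^\top\Big(I+\sum_{l\in S}\mathbf v_l\mathbf v_l^\top\Big)^{-1}\mathbf v_j,\qquad c_{ij}=\frac{k_{ij}}{\sqrt{(1+k_{ii})(1+k_{jj})}}.$$
The matrix $(c_{ij})$ is positive semidefinite, and $|c_{ij}|<1$. The determinant lemma gives $W^S_{ij}=-\log(1-c_{ij}^2)$ for $i\ne j$, and $W^S_{ii}=-\log(1-c_{ii})\ge-\log(1-c_{ii}^2)$. The matrix with entries $-\log(1-c_{ij}^2)=\sum_{n\ge1}c_{ij}^{2n}/n$ is positive semidefinite by the Schur product theorem. ∎

**Lemma 3.** *For a closed class $\mathcal F$ there are $\lambda_0,\lambda_1\in[0,1]$ such that, for all $F\in\mathcal F$ and all $\mathbf x,\mathbf y$,*
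$$\alpha_1(\mathcal F)F(\mathbf y)-F(\mathbf x)\le\lambda_1\langle\mathbf g_F(\mathbf x),\mathbf y-\mathbf x\rangle,\tag{2}$$
$$\alpha_0(\mathcal F)F(\mathbf y)-F(\mathbf x)\le\lambda_0\langle\nabla F(\mathbf x),\mathbf y-\mathbf x\rangle.\tag{3}$$

*Proof.* We prove (2); the argument for (3) is the same. Associate with each triple $(F,\mathbf x,\mathbf y)$ the pair
$$(v,s)=\big(\alpha_1(\mathcal F)F(\mathbf y)-F(\mathbf x),\ \langle\mathbf g_F(\mathbf x),\mathbf y-\mathbf x\rangle\big).$$
Coordinate projections are coverage substitutions. Hence $\mathcal F$ contains $F(\mathbf z)+F'(\mathbf z')$, on disjoint variables, whenever it contains $F$ and $F'$. This operation adds the pairs, so they form a convex cone. By Definition 2, $s\le0$ implies $v\le0$.

Let $\lambda_1=\sup(\{0\}\cup\{v/s:s>0\})$. Take a pair $(v',s')$ with $s'<0$. For any pair $(v,s)$ with $s>0$, the combination $|s'|(v,s)+s(v',s')$ has second coordinate zero, which gives $v/s\le v'/s'$. Also $0\le v'/s'$. Thus $\lambda_1\le v'/s'$.

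Taking $F(z)=z$, $y=0$ and $x\downarrow0$ gives $v'/s'\to1$, so $\lambda_1\le1$. Now (2) holds for $s\ge0$ by the choice of $\lambda_1$, and for $s'<0$ because $\lambda_1\le v'/s'$. ∎

The following two-variable section is used in both Theorem 2 and Theorem 4.

**Lemma 4.** *Let $F$ be smooth and monotone, $\mathbf x\in[0,1)^d$ and $\mathbf y\in[0,1]^d$. Put $\mathbf u=-\log(\mathbf 1-\mathbf x)$ and*
$$f(a,b):=F\big(\mathbf 1-(\mathbf 1-a\mathbf y)\odot e^{-b\mathbf u}\big),\qquad a\in[0,1],\ b\ge0.$$
*Then $f(0,1)=F(\mathbf x)$, $f(1,0)=F(\mathbf y)$, and $f_a(0,1)-f_b(0,1)\le\langle\mathbf g_F(\mathbf x),\mathbf y-\mathbf x\rangle$.*

*Proof.* The two values are immediate. The chain rule gives $f_a(0,1)=\langle\mathbf g_F(\mathbf x),\mathbf y\rangle$ and $f_b(0,1)=\langle\mathbf g_F(\mathbf x),\mathbf u\rangle$. Finally, $\mathbf u\ge\mathbf x$ and $\mathbf g_F(\mathbf x)\ge\mathbf 0$. ∎

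**Hidden vertices.** Write points of $[0,1]^{2mk}$ as $\mathbf z=(\mathbf w,\mathbf w')$, with both halves indexed by $[k]\times[m]$. For $o\in[m]^k$ define
$$a_o=\frac1k\sum_jw_{j,o_j},\qquad b_o=\frac1k\sum_j\sum_{i\ne o_j}w_{j,i},\qquad\bar a_o=\frac1k\sum_jw'_{j,o_j}.$$
We use four facts.

- The function $a_o+b_o$ does not depend on $o$.
- On $\mathcal K_{m,k}$ we have $b_o=\bar a_o=1-a_o$, and some feasible point has $a_o=1$.
- We have $D=2\sqrt k$, $\|\nabla a_o\|=\|\nabla\bar a_o\|=1/\sqrt k$ and $\|\nabla b_o\|\le\sqrt{m/k}$. So for fixed $m$ and a fixed smooth $h$, the rewards $H_o=h(a_o,b_o,\bar a_o)$ have $M_0+M_1D+M_2D^2$ bounded independently of $k$.
- For a fixed feasible $\mathbf z$ and uniform $o$, the number $a_o(\mathbf z)$ is an average of $k$ independent $[0,1]$-valued variables with mean $1/m$.

**Lemma 5.** *Fix $m$, $\rho>0$ and a smooth $h$. Suppose that, whenever $\mathbf z\in\mathcal K_{m,k}$ and $|a_o(\mathbf z)-1/m|\le\rho$, we have $H_o(\mathbf z)=v_0$ and the oracle gives an answer $\omega_0$ that depends on neither $o$ nor $\mathbf z$. If $\alpha>0$ and $\alpha h(1,0,0)>v_0$, then $\alpha$ requires exponentially many queries, with $\varepsilon=(\alpha h(1,0,0)-v_0)/2$.*

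*Proof.* Draw $o$ uniformly. Consider the *reference run*, in which the algorithm uses the same random coins and every answer is $\omega_0$. Its at most $N$ query points are independent of $o$. By Hoeffding's inequality, all of them satisfy $|a_o-1/m|\le\rho$, except with probability at most $2Ne^{-2k\rho^2}$.

When they all do, the real run equals the reference run by induction, and every action earns $v_0$. The expected reward per round is therefore at most $v_0+4NM_0e^{-2k\rho^2}$. This is at most $v_0+\varepsilon$ if $N\le ce^{cd}$ for a small enough $c$. So $\mathbb E[\mathcal R_\alpha]\ge\varepsilon T$ on average over $o$, and hence for some $o$. ∎

From now on, $\kappa:\mathbb R\to[0,1]$ is a fixed smooth non-increasing function that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. We omit the arguments on which $h$ does not depend.

## Appendix C: Proof of Theorem 1

Let $\mathbf y^*$ maximize $\sum_tF_t$ over $\mathcal K$. We use the bound of Zinkevich (2003): if $\|\mathbf g_t\|\le B$ for all $t$, then projected ascent with step $D/(B\sqrt T)$ on a convex set of diameter at most $D$ satisfies $\sum_t\langle\mathbf g_t,\mathbf y-\mathbf x_t\rangle\le BD\sqrt T$ for every $\mathbf y$ in that set.

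**(a)** The vector $\mathbf g_t$ has norm at most $B_1$ and conditional mean $\mathbf g_{F_t}(\mathbf x_t)$. Summing (2) gives
$$\mathbb E[\mathcal R_{\alpha_1}]\le\lambda_1\,\mathbb E\sum_t\langle\mathbf g_t,\mathbf y^*-\mathbf x_t\rangle\le B_1D\sqrt T.$$

**(b)** Let $\Psi(\mathbf S)=\mathbb E\max_{\mathbf v\in\mathcal K}\langle\mathbf S+\sigma\boldsymbol\xi,\mathbf v\rangle$, and let $\mathbf v^*$ be the almost surely unique maximizer. For any fixed $\mathbf v_0\in\mathcal K$,
$$\nabla\Psi=\mathbb E[\mathbf v^*],\qquad\nabla^2\Psi=\sigma^{-1}\mathbb E[(\mathbf v^*-\mathbf v_0)\boldsymbol\xi^\top].$$
Hence $\|\nabla^2\Psi\|\le D/\sigma$. Also $\Psi(\mathbf 0)\le\sigma D\sqrt{d'}$ and $\Psi(\mathbf S)\ge\langle\mathbf S,\mathbf y^*\rangle$.

Put $\bar{\mathbf x}_q=\nabla\Psi(\mathbf S_{q-1})\in\mathcal K$. There are $T/L$ blocks, and each changes $\mathbf S$ by at most $LB_1$ in norm. Telescoping $\Psi$ gives
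$$\sum_q\sum_{t\in\text{block }q}\langle\mathbf g_t,\mathbf y^*-\bar{\mathbf x}_q\rangle\le\sigma D\sqrt{d'}+\frac{DLTB_1^2}{2\sigma}=\tfrac32(d')^{1/4}B_1D\sqrt{LT}.$$

Given the earlier blocks, $\mathbf x_q$ has mean $\bar{\mathbf x}_q$ and $\mathbb E\|\mathbf x_q-\bar{\mathbf x}_q\|^2\le D^2/L$. The field $\mathbf g_{F_t}$ is $(M_1+M_2)$-Lipschitz. So for $t$ in block $q$,
$$\mathbb E\langle\mathbf g_t,\bar{\mathbf x}_q-\mathbf x_q\rangle=\mathbb E\langle\mathbf g_{F_t}(\mathbf x_q)-\mathbf g_{F_t}(\bar{\mathbf x}_q),\bar{\mathbf x}_q-\mathbf x_q\rangle\le(M_1+M_2)D^2/L.$$
Add the two estimates and apply (2).

**(c)** Let $\mathbf v$ be uniform in the unit ball of $\mathcal L_0$. For $\mathbf x\in\hat{\mathcal K}$ we have $\mathbf x+\delta\mathbf v\in\mathcal K$, and we put $\hat F_t(\mathbf x)=\mathbb E_{\mathbf v}F_t(\mathbf x+\delta\mathbf v)$. By the divergence theorem (Flaxman et al., 2005), the conditional mean of $\mathbf g_t$ is the projection of $\mathbb E_{\mathbf v}\nabla F_t(\mathbf x_t+\delta\mathbf v)$ onto $\mathcal L_0$.

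Let $\hat{\mathbf y}=(1-\delta/r)\mathbf y^*+(\delta/r)\mathbf c$. Average (3) over the pairs $(\mathbf x_t+\delta\mathbf v,\hat{\mathbf y}+\delta\mathbf v)$. Since $\hat{\mathbf y}-\mathbf x_t\in\mathcal L_0$, this gives
$$\mathbb E\sum_t\big(\alpha_0\hat F_t(\hat{\mathbf y})-\hat F_t(\mathbf x_t)\big)\le\lambda_0\,\mathbb E\sum_t\langle\mathbf g_t,\hat{\mathbf y}-\mathbf x_t\rangle\le\frac{d'B_0D\sqrt T}{\delta}.$$
Moreover, $|F_t(\mathbf y^*)-\hat F_t(\hat{\mathbf y})|\le(1+D/r)M_1\delta$ and $|F_t(\mathbf y_t)-\hat F_t(\mathbf x_t)|\le2M_1\delta$. Substituting $\delta=rT^{-1/4}$ proves (c).

For an $\eta$-close reward and $\mathbf x,\mathbf y\in\mathcal K$, each of the three terms in (2) or (3) changes by at most $\eta$. The arguments above then give the extra $3\eta T$. ∎

## Appendix D: Proof of Theorem 2

**The lifted instance.** Since $\alpha>\alpha_1(\mathcal F)$, there are $F\in\mathcal F$ and points $\mathbf x,\mathbf y$ with
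$$F(\mathbf y)=1,\qquad F(\mathbf x)+\langle\mathbf g_F(\mathbf x),\mathbf y-\mathbf x\rangle^+<\alpha.$$
The inequality is strict, so by continuity we may assume $\mathbf x$ has all coordinates below $1$. Let $f$ be the section from Lemma 4. Put $P=(1/m,1-1/m)$ and $\tau=f_a(P)-f_b(P)$, and define
$$h(a,b)=f(a,b)+\tau^+b+(-\tau)^+a.$$
Then $h(1,0)\ge1$, and $h_a(P)=h_b(P)=:\gamma$. As $m\to\infty$, Lemma 4 gives
$$h(P)\to f(0,1)+\big(f_a(0,1)-f_b(0,1)\big)^+<\alpha.$$
Fix $m\ge2$ with $v_0:=h(P)<\alpha$.

The function $f(a_o,b_o)$ is $F$ composed with the coverage substitution given by $\ell_i=y_ia_o$ and $\ell_i'=u_ib_o$. Hence $H_o=h(a_o,b_o)$ belongs to $\mathcal F$. The pair
$$\omega_0=\big(v_0,\ \gamma\nabla(a_o+b_o)\big)$$
does not depend on $o$. It is the value and gradient of $H_o$ at every feasible point with $a_o=1/m$.

**(a)** For feasible $\mathbf z$, let $\pi_o(\mathbf z)=|a_o(\mathbf z)-1/m|$ and $\omega_o(\mathbf z)=(H_o(\mathbf z),\nabla H_o(\mathbf z))$. The point $(a_o,b_o)$ is at distance $\sqrt2\,\pi_o$ from $P$. Since $h$ is smooth, there is a constant $C_1$, independent of $k$, such that
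$$|H_o-v_0|\le C_1\pi_o,\qquad\|\nabla H_o-\gamma\nabla(a_o+b_o)\|\le C_1\pi_o/\sqrt k\qquad\text{on }\mathcal K_{m,k}.\tag{4}$$

At $\mathbf z$, let the oracle return
$$\begin{cases}\omega_0+\dfrac{\omega_o(\mathbf z)-\omega_0}{\pi_o(\mathbf z)}&\text{with probability }\pi_o(\mathbf z),\\[2mm] \omega_0&\text{otherwise.}\end{cases}$$
This oracle is unbiased. By (4), $B_0+B_1D$ is bounded independently of $k$.

Draw $o$ uniformly. Let $\mathbf z_1,\dots,\mathbf z_N$ be the queries of the reference run, in which every answer is $\omega_0$. They are independent of $o$. At a fixed feasible point $a_o$ has variance at most $1/(4k)$, so $\mathbb E\,\pi_o(\mathbf z_n)\le1/(2\sqrt k)$.

Implement the oracle with independent uniform variables $U_n\in[0,1]$. The real run equals the reference run unless $U_n<\pi_o(\mathbf z_n)$ for some $n$. This event has probability at most $N/(2\sqrt k)$. By (4), the expected reward in each round is therefore at most
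$$v_0+\frac{C_1+M_0N}{2\sqrt k}.$$
If $1\le N\le c\sqrt d$ for a small enough $c$, this is at most $(v_0+\alpha)/2$. The optimum is at least $1$, so some $o$ gives $\mathbb E[\mathcal R_\alpha]\ge(\alpha-v_0)T/2$.

**(b)** Let $\ell(a,b)=v_0+\gamma(a+b-1)$ be the tangent plane of $h$ at $P$. For $0<\rho<1/4$, put
$$\tilde h=h-\kappa\Big(\frac{|a-1/m|}{\rho}\Big)\,\kappa\Big(\frac{|a+b-1|}{\rho}\Big)\,(h-\ell).$$
The correction is smooth and is supported within distance $O(\rho)$ of $P$. On that region $h-\ell=O(\rho^2)$ and $\nabla(h-\ell)=O(\rho)$, while the cutoffs have derivatives $O(1/\rho)$. So the correction and its gradient are $O(\rho)$.

Both $D\|\nabla a_o\|$ and $D\|\nabla b_o\|$ are at most $2\sqrt m$. Hence $\tilde h(a_o,b_o)$ is $\eta$-close to $\mathcal F$ for a small $\rho$ that does not depend on $k$. At feasible points with $|a_o-1/m|\le\rho$, its value and gradient equal $\omega_0$. Also $\tilde h(1,0)=h(1,0)\ge1$. Lemma 5 applies and gives $\varepsilon\ge(\alpha-v_0)/2$. ∎

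## Appendix E: Proof of Theorem 3

Every closed class contains $\chi(a,\bar a)=1-(1-a)e^{-\bar a}$, and
$$\tfrac{d}{da}\chi(a,1-a)=ae^{a-1}.\tag{5}$$
Taking $\mathbf x=(0,1)$ and $\mathbf y=(1,0)$ shows that $\alpha_0(\mathcal F)\le1-1/e$. We can therefore choose $F\in\mathcal F$ and $\mathbf x,\mathbf y$ with
$$F(\mathbf y)=1,\qquad F(\mathbf x)<\min\{\alpha,1\},\qquad\langle\nabla F(\mathbf x),\mathbf y-\mathbf x\rangle\le0.$$

Let $\varphi(s)=F(\mathbf x+s(\mathbf y-\mathbf x))$, and let $s_0$ minimize $\varphi$ on $[0,1]$. Then $s_0<1$. Because $\varphi'(0)\le0$, we have $\varphi'(s_0)=0$ and $\varphi''(s_0)\ge0$, even if $s_0=0$. After replacing $\mathbf x$ by $\mathbf x+s_0(\mathbf y-\mathbf x)$, we may assume
$$\varphi(0)<\alpha,\qquad\varphi'(0)=0,\qquad\varphi''(0)\ge0,\qquad\varphi(1)=1.$$

Define
$$h(a,\bar a)=F\big(\mathbf x\wedge\mathbf y+a(\mathbf y-\mathbf x)^++\bar a(\mathbf x-\mathbf y)^+\big).$$
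The inner map is positive affine, and its $i$-th coordinate is at most $\max\{x_i,y_i\}\le1$. So $h(a_o,\bar a_o)\in\mathcal F$, and on $\mathcal K_{m,k}$ it equals $\varphi(a_o)$.

Below, $\delta=2/m\le1/4$, and we use Lemma 5 with $\rho=1/m$. It thus suffices to make the reward constant on the feasible points with $a_o\le\delta$.

**(a)** Subtract $\kappa(a/\delta)(\varphi(a)-\varphi(0))$ from $h$. Since $\varphi'(0)=0$, this correction and its derivative are $O(\delta)$. As $D\|\nabla a_o\|=2$, the new reward is $\eta$-close to $\mathcal F$ for large $m$. On the feasible set it equals $\varphi(0)$ when $a_o\le\delta$, and $1$ when $a_o=1$. Lemma 5 applies.

**(b)** Choose $\theta>0$ with $\varphi(0)+\theta<\alpha$, and put $\varphi_\theta(a)=\varphi(a)+\theta\chi(a,1-a)$. By (5), $\varphi_\theta'(0)=0$ and $\varphi_\theta''(0)>0$. Take $m$ so large that $\varphi_\theta''>0$ on $[0,2\delta]$. Define $q$ and $\zeta$ by
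$$q(0)=q'(0)=0,\qquad q''(a)=\kappa(a/\delta)\varphi_\theta''(a),\qquad\zeta=q'(1).$$
Then $0\le\zeta=O(\delta)$, and $\zeta a-q(a)$ is smooth, non-negative, non-decreasing and concave. Hence
$$h(a_o,\bar a_o)+\theta\chi(a_o,\bar a_o)+\big(\zeta a_o-q(a_o)\big)+\zeta\bar a_o$$
belongs to $\mathcal F$. On the feasible set it equals $\varphi_\theta(a_o)-q(a_o)+\zeta$.

For $a_o\le\delta$ this is the constant $\varphi_\theta(0)+\zeta$, which is below $\alpha$ when $m$ is large. For $a_o=1$ it is at least $1$, because $q(1)\le\zeta$. Lemma 5 applies. ∎

## Appendix F: Proof of Theorem 4

**The coefficient $\alpha_0$.** Every $F\in\mathcal A_2$ satisfies $F(\mathbf y)-2F(\mathbf x)\le\langle\nabla F(\mathbf x),\mathbf y-\mathbf x\rangle$ (Hassani et al., 2017). So $\alpha_0\ge1/2$ for all the classes in question. The function (1) lies in $\mathcal P$ and in every $\mathcal A_p$, and it gives equality.

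**Lower bound on $\alpha_1(\mathcal P)$.** By continuity, assume $\mathbf x\in[0,1)^d$. Let $G(\mathbf u)=F(\mathbf 1-e^{-\mathbf u})$. At $\mathbf u=-\log(\mathbf 1-\mathbf x)\ge\mathbf x$ we have $\nabla G(\mathbf u)=\mathbf g_F(\mathbf x)\ge\mathbf 0$. Concavity gives
$$G(\mathbf y)\le F(\mathbf x)+\langle\mathbf g_F(\mathbf x),\mathbf y-\mathbf u\rangle\le F(\mathbf x)+\langle\mathbf g_F(\mathbf x),\mathbf y-\mathbf x\rangle.$$
On the other hand, $\mathbf 1-e^{-\mathbf y}\ge(1-1/e)\mathbf y$. Since $F$ is monotone, non-negative and concave along non-negative directions, $G(\mathbf y)\ge(1-1/e)F(\mathbf y)$.

**Lower bound on $\alpha_1(\mathcal A_p)$.** Put $\lambda=1-1/p$. We show that every $F\in\mathcal A_p$ satisfies
$$(1-\lambda^{p-1})F(\mathbf y)\le F(\mathbf x)+\lambda\langle\mathbf g_F(\mathbf x),\mathbf y-\mathbf x\rangle.\tag{6}$$

Again assume $\mathbf x\in[0,1)^d$, and let $f$ be as in Lemma 4. By Lemma 1, the function $(a,s)\mapsto f(a,ps)$ lies in $\mathcal A_p$. On $[0,p]$ define
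$$\varphi(b)=f(0,b),\qquad E(b)=f(1,b),\qquad\Gamma(b)=E(b)-\varphi(b)=\int_0^1f_a(a,b)\,da.$$
The sign conditions on $f$ give
$$(-1)^j\varphi^{(j)}\le0,\quad(-1)^jE^{(j)}\le0\quad(1\le j\le p),\qquad(-1)^j\Gamma^{(j)}\ge0\quad(0\le j\le p-1).\tag{7}$$

Introduce the linear functionals
$$J(h)=h(1)-h(0)-\lambda h'(1),\qquad N(h)=\lambda^{p-1}h(0)-\tfrac1ph(1)+\lambda h'(1).$$
Concavity in $a$ gives $\Gamma(1)\le f_a(0,1)$. By Lemma 4, the right side of (6) is thus at least
$$\varphi(1)+\lambda\big(\Gamma(1)-\varphi'(1)\big)=E(0)-\lambda^{p-1}\Gamma(0)+J(E)+N(\Gamma).$$
We have $\Gamma(0)\le E(0)=F(\mathbf y)$. It remains to prove that $J(E)+N(\Gamma)\ge0$.

For smooth $h$ and $b\in[0,p]$, Taylor's formula at $p$ reads
$$h(b)=\sum_{j=0}^{p-1}(-1)^jh^{(j)}(p)\frac{(p-b)^j}{j!}+\int_0^p(-1)^ph^{(p)}(s)\frac{((s-b)^+)^{p-1}}{(p-1)!}\,ds.$$
Let $e_j(b)=(1-b/p)^j$ and $\psi_s(b)=((1-b/s)^+)^{p-1}$. Define
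$$\mu(s)=\frac{(-s)^{p-1}\varphi^{(p)}(s)}{(p-1)!},\qquad\nu(s)=\frac{(-s)^{p-1}E^{(p)}(s)}{(p-1)!}.$$
By (7), we have $\mu,\nu\ge0$, and there are $c_j,c_j'\ge0$ such that
$$E=E(p)-\sum_{j=1}^{p-1}c_je_j-\int_0^p\nu(s)\psi_s\,ds,\qquad\Gamma=\sum_{j=0}^{p-1}c_j'e_j+\int_0^p\big(\mu(s)-\nu(s)\big)\psi_s\,ds.$$
The integrands are uniformly Lipschitz in $b$, so we may differentiate under the integral sign. Since $J$ vanishes on constants,
$$J(E)+N(\Gamma)=-\sum_jc_jJ(e_j)+\sum_jc_j'N(e_j)+\int_0^p\mu\,N(\psi_s)\,ds-\int_0^p\nu\,(J+N)(\psi_s)\,ds.$$
We check that each of the four contributions is non-negative.

1. Each $e_j$ is convex and non-increasing. So $e_j(1)-e_j(0)\le e_j'(1)\le\lambda e_j'(1)$, which means $J(e_j)\le0$.

2. We have $N(e_j)=\lambda^{p-1}-(j+1)\lambda^j/p$. The sequence $(j+1)\lambda^j$ is non-decreasing for $0\le j\le p-1$, and its last term is $p\lambda^{p-1}$. So $N(e_j)\ge0$.

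3. For $s<1$ we have $N(\psi_s)=\lambda^{p-1}$. For $1<s\le p$, put $w=1-1/s\in(0,\lambda]$. Then
$$N(\psi_s)=\lambda^{p-1}-\tfrac1p\big[(p-1)^2w^{p-2}-p(p-2)w^{p-1}\big].$$
The bracket has derivative $(p-1)(p-2)w^{p-3}(p-1-pw)\ge0$, and it equals $p\lambda^{p-1}$ at $w=\lambda$. So $N(\psi_s)\ge0$.

4. For $s\le p$ we have $\psi_s(1)\le\lambda^{p-1}\le1/2$, where the last step is Bernoulli's inequality. So $(J+N)(\psi_s)=\lambda\psi_s(1)+\lambda^{p-1}-1\le0$.

This proves (6), and hence $\alpha_1(\mathcal A_p)\ge1-\lambda^{p-1}$.

**Tightness.** For a function $\psi$ with $\psi(0)=1$, consider
$$F(z_1,z_2)=1-(1-z_1)\psi(nz_2),\qquad\mathbf x=(0,1/n),\qquad\mathbf y=(1,0).$$
Then $F(\mathbf y)=1$, $F(\mathbf x)=1-\psi(1)$, and
$$\langle\mathbf g_F(\mathbf x),\mathbf y-\mathbf x\rangle=\psi(1)+(1-1/n)\psi'(1).$$
If $\psi(1)+\psi'(1)<0$, this inner product is negative for large $n$.

For $\mathcal P$, take $\psi(b)=e^{-\theta b}$ with $\theta\downarrow1$. Then $F\in\mathcal P$ by Lemma 1, and $F(\mathbf x)\to1-1/e$.

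For $\mathcal A_p$, let $\psi$ be the average of $\psi_s$ under a smooth probability density compactly supported in $(p-\theta,p)$, where $0<\theta<1$. Then $\psi$ is smooth and $(-1)^j\psi^{(j)}\ge0$ for $0\le j\le p$, so $F\in\mathcal A_p$. On the support of the density,
$$\psi_s(1)+\psi_s'(1)=w^{p-2}(pw-p+1)<0.$$
Letting $\theta\downarrow0$ gives $F(\mathbf x)\to1-\lambda^{p-1}$. ∎

## Appendix G: Proof of Theorem 5

The regret bounds follow from Theorems 1 and 4. For the lower bounds, let $\delta=2/m\le1/4$. We use Lemma 5 with $\rho=1/m$.

**(a)** Define
$$\theta(a)=\int_0^a\big(1-\kappa(s/\delta)\big)ds,\qquad R(a)=\int_0^a\frac{ds}{1-\theta(s)},\qquad h(a,b)=1-e^{-R(a)-b}.$$
We have $0\le\theta'\le1$, $\theta(a)\le a$, and $\delta\le1-\theta(1)\le2\delta$. So $h$ is smooth, and
$$R''=\theta'(R')^2\le(R')^2,\qquad(1-a)R'\le1.$$

The first inequality gives $h_{aa}\le0$. The other first and second derivatives clearly have the required signs, so $H_o=h(a_o,b_o)\in\mathcal A_2$.

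The two inequalities together give $(1-a)R''\le R'$. Thus $(1-a)R'(a)$ is non-increasing, which means that $s\mapsto R(1-e^{-s})$ is concave and non-decreasing. At $\mathbf z=\mathbf 1-e^{-\mathbf u}$ we have $a_o=1-e^{-s(\mathbf u)}$, where
$$s(\mathbf u)=-\log\Big(\frac1k\sum_je^{-u_{j,o_j}}\Big)$$
is concave. Hence $R(a_o)+b_o$ is concave in $\mathbf u$, and so is $H_o$. Therefore $H_o\in\mathcal P$.

For $a\le\delta$ we have $R(a)=a$ and $R'(a)=1$. At feasible points with $a_o\le\delta$, the value is then $1-1/e$ and the gradient is $e^{-1}\nabla(a_o+b_o)$, whatever $o$ is. Finally,
$$R(1)\ge\int_0^1\frac{\theta'(s)}{1-\theta(s)}\,ds\ge-\log(2\delta),$$
so $h(1,0)\ge1-2\delta$. For any $\alpha>1-1/e$, Lemma 5 applies once $m$ is large.

**(b)** Let $q(0)=q'(0)=0$ and $q''(a)=\kappa(a/\delta)$, so that $0\le q'\le2\delta\le1/2$. Put
$$h(a,\bar a)=\tfrac12\big(1-(1-a)(1-\bar a)\big)+\big(\tfrac a2-q(a)\big).$$
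The first summand is a quadratic coverage function. The second is non-negative, non-decreasing and concave, and its third derivative is non-negative because $\kappa$ is non-increasing. By Lemmas 1 and 2, $H_o=h(a_o,\bar a_o)\in\mathcal P\cap\mathcal A_3$.

On the feasible set, $H_o=(1+a_o^2)/2-q(a_o)$. This equals $1/2$ when $a_o\le\delta$, and it is at least $1-2\delta$ when $a_o=1$. For any $\alpha>1/2$, Lemma 5 applies once $m$ is large. ∎
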